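\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\FOt}{\ensuremath{\mathrm{FO}^2}}
\newcommand{\UF}{\ensuremath{\mathrm{UF}_1}}
\newcommand{\AUFm}{\ensuremath{\mathrm{AUF}_1^-}}
\newcommand{\bK}{\ensuremath{\overline{\mathrm{K}}}}
\newcommand{\NExpTime}{\textsc{NExpTime}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathrm{Q}}
\renewcommand{\phi}{\varphi}

\title{A Short Proof of the Exponential Model Property for a Uniform
One-Dimensional Fragment with Alternation of Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \AUFm{} is a uniform one-dimensional fragment of relational
first-order logic without equality. Its blocks of quantifiers may be mixed, as
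long as each mixed block ends with an existential quantifier. Kiero\'nski proved
that this logic has the exponential model property, and hence an
\NExpTime-complete satisfiability problem. We give a short, self-contained proof
of his theorem. The facts on each set of elements of the small model are copied
from a given model along a map selected by a checksum of that set. The argument
needs no normal form, no matching theorem and no probability. For a satisfiable
sentence of length $n$ it gives a model of size $2^{O(n\log n)}$.
\end{abstract}

\section{Introduction}

The aim of this paper is to simplify the construction of small models for a
uniform one-dimensional logic with mixed blocks of quantifiers. We begin with
its ancestor, the two-variable fragment \FOt{}. Scott \cite{Sco62} proved
decidability of \FOt{} without equality, and Mortimer \cite{Mor75} established
the finite model property, with equality allowed. Gr\"adel, Kolaitis and Vardi
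\cite{GKV97} brought the size of the models down to a single exponential. This
places satisfiability in \NExpTime{}, matching a lower bound that goes back to
Lewis \cite{Lew80}.

Hella and Kuusisto \cite{HK14} generalized \FOt{} to relations of any arity. In
their uniform one-dimensional fragment \UF{}, quantifiers of one kind are
grouped into blocks. A block may leave only one variable free, and the atoms
with several variables directly under a block must all have the same set of
variables. Kiero\'nski and Kuusisto \cite{KK14} showed that \UF{} still has
models of exponential size. Kiero\'nski \cite{Kie23} then asked what happens
when the two kinds of quantifiers alternate within a block. He introduced the
equality-free logic \AUFm{}, in which every block is purely universal or ends
with $\exists$, and proved that it has the exponential model property.

We know of four proofs of this theorem. The original one \cite{Kie23} converts
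the sentence to a normal form, describes models by labelled forests subject to
nine conditions, and uses Hall's marriage theorem to build a forest whose
branches do not interfere. The journal version, by Fiuk and Kiero\'nski
\cite{FK25}, also works with a normal form and adds a second proof, by the
probabilistic method. The other two proofs concern a larger class, the
conjunctions of sentences of Maslov's class \bK{}, which contains the normal
forms of \AUFm{}. Fiuk, Kiero\'nski and Michielini \cite{FKM24} obtained
exponential models for this class from satisfiability games and paradoxical
tournaments. Fiuk \cite{Fiu26b} recently gave a simpler argument. It consists of
a Skolemisation procedure, a combinatorial criterion for satisfiability, a random
construction of models, and a refinement that makes their size singly
exponential.

Our proof consists of a definition of the model and two short lemmas. Every
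element of the new model carries a weight in $\Z_N$, and the total weight of a
set of elements selects a map into the old model. The facts that involve exactly
this set are copied along that map. Since the map is computed from the set, no
fact is defined twice and there are no consistency conditions to check. Since
one new element can give the total weight any value, an existential witness is
found by a subtraction in $\Z_N$. This step takes the place of both the matching
argument and the probability estimates. Correctness is proved by induction on
the sentence as it is given, so we also need no normal form and no object that
records a strategy for the quantifiers. The size bound is $2^{O(n\log n)}$, as
in the construction of \cite{Kie23}.

Several ingredients come from earlier work. Copying the facts on a set of
elements from elements of the same types in a given model is the technique of
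pattern elements in \cite{Kie23}, called the pull operation in \cite{FK25}.
Defining types by subformulas is the usual idea of modal filtration. Making a
separate choice for each set of elements, and looking for witnesses only
afterwards, is the scheme of the random models of Gurevich and Shelah
\cite{GS83}. The closest precedent for our way of making these choices is due to
Fiuk \cite{Fiu26a}, who replaces randomness by deterministic hash functions in a
construction for the guarded fragment. Controlling a modular sum through one
summand is folklore, familiar from check digits and hat-guessing puzzles. Our
contribution is to let such a sum select a map of the whole domain into the old
model, which allows alternating quantifiers to be handled by a direct induction.

\section{Preliminaries}

\subsection{Notation and terminology}

Signatures contain only relation symbols, possibly of arity $0$, and equality is
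not available. The domains of structures $\fA$ and $\fB$ are $A$ and $B$. The
notation $\psi(x_1,\ldots,x_k)$ means that the free variables of $\psi$ are
among those listed. Functions are applied to tuples componentwise. A
\emph{literal} is an atom or a negated atom. A \emph{positive combination} of
formulas is built from them using $\wedge$ and $\vee$.

\subsection{Satisfiability and finite model property}

The \emph{length} of a formula is its number of symbols, and the \emph{size} of
a structure is its number of elements. A logic has the \emph{exponential model
property} if, for some polynomial $q$, each of its satisfiable sentences of
length $n$ has a model of size at most $2^{q(n)}$. In particular such a logic
has the finite model property: satisfiability and satisfiability in a finite
structure coincide.

\subsection{The logic}

\emph{Basic formulas} are generated by two rules.
\begin{itemize}
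\item A literal with at most one variable is basic.
\item Let $x_1,\ldots,x_k$ be distinct variables. Let $\psi(x_1,\ldots,x_k)$ be
a positive combination of basic formulas and of \emph{full} literals, that is,
literals whose set of variables is exactly $\{x_1,\ldots,x_k\}$. Let
$r\in\{0,1\}$ and $r<k$. Then
\begin{equation}\label{eq:block}
\Q_{r+1}x_{r+1}\ldots\Q_kx_k\;\psi(x_1,\ldots,x_k)
\end{equation}
is basic, provided that all the $\Q_i$ are $\forall$ or that $\Q_k$ is $\exists$.
\end{itemize}
Thus a basic formula has at most one free variable. The formulas of \AUFm{} are
the positive combinations of basic formulas. This is the definition from
\cite{Kie23}, with its requirement of negation normal form built into the rules.

For a formula (\ref{eq:block}) and $r\le j\le k$ we put
\[
\psi_j(x_1,\ldots,x_j)\;=\;\Q_{j+1}x_{j+1}\ldots\Q_kx_k\;\psi .
\]
So $\psi_k$ is $\psi$, and $\psi_r$ is the whole formula. For $j>r$ we call
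$\psi_j$ the \emph{scope} of the quantifier $\Q_jx_j$. It always comes with the
list $x_1,\ldots,x_j$, even if some of these variables do not occur in it.

We regard each sentence as given together with one derivation by the above
rules. Its \emph{basic subformulas} are the basic formulas in this derivation.
Its \emph{width} is the largest $k$ used in the second rule, or $1$ if that rule
is not used. The width, the number of basic subformulas and the number of
quantifiers are all at most the length.

\section{Finite model property}

\begin{theorem}\label{t:main}
Every satisfiable \AUFm{} sentence of length $n$ and width $K$ has a model of
size at most $2^n\,n\,K^{K+1}$, which is $2^{O(n\log n)}$. Hence \AUFm{} has the
exponential model property.
\end{theorem}

Fix such a sentence $\phi$ and a model $\fA$ of $\phi$, finite or infinite. We
first define a small structure $\fB$ and then show that it satisfies $\phi$.

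\subsection{From a model to a structure over a small domain}

\subsubsection{Domain}

Call two elements of $A$ equivalent if they satisfy the same basic subformulas
of $\phi$ in $\fA$. The equivalence classes are called \emph{types}. They form a
set $T$ with $|T|\le 2^n$. Put
\[
N=nK^K,\qquad C=T\times\{1,\ldots,K\},\qquad B=C\times\Z_N .
\]
Then $|B|\le 2^n\,n\,K^{K+1}$. The members of $C$ are called \emph{colours}, so
there are $K$ colours for each type. An element $(c,w)\in B$ has colour $c$ and
\emph{weight} $w$.

A \emph{pattern} is a map $h\colon C\to A$, not necessarily injective, that sends
each colour $(t,i)$ to a member of the type $t$. For $b\in B$ we write $h(b)$ for
the value of $h$ at the colour of $b$. By the definition of types, for all
patterns $h,h'$ and all $b\in B$,
\begin{equation}\label{eq:type}
h(b)\text{ and }h'(b)\text{ satisfy the same basic subformulas of $\phi$ in }\fA.
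\end{equation}

\subsubsection{Selecting patterns by a checksum}

Let $D\subseteq C$. A \emph{request over $D$} is a pair $(\theta,\bar c)$, where
$\theta(x_1,\ldots,x_j)$ is the scope of an existential quantifier of $\phi$, and
$\bar c$ is a $j$-tuple of colours whose set of entries is $D$. A pattern $h$
\emph{grants} this request if $\fA\models\theta(h(\bar c))$.

There are at most $N$ requests over $D$. Indeed, there are at most $n$ choices
of $\theta$, and since $|D|\le j\le K$ there are at most $K^K$ choices of
$\bar c$ for each of them. So for each $D$ we can fix a list of patterns
\[
p_{D,w}\qquad(w\in\Z_N)
\]
such that every request over $D$ which is granted by some pattern is granted by
a pattern on the list. Unused places on the list are filled with arbitrary
patterns.

For a tuple $\bar b$ of elements of $B$, let $S$ be the set of its entries, $D$
the set of their colours, and $w\in\Z_N$ the sum of the weights of the members
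of $S$, each member counted once. We put
\[
h_{\bar b}=p_{D,w}.
\]
This pattern depends only on the set $S$.

\subsubsection{Construction of the structure}

For every relation symbol $R$ and every tuple $\bar b$ of elements of $B$ of the
appropriate length, we declare
\begin{equation}\label{eq:def}
\fB\models R(\bar b)\quad\Longleftrightarrow\quad
\fA\models R(h_{\bar b}(\bar b)).
\end{equation}
In particular, symbols of arity $0$ keep their truth values. This completes the
definition of $\fB$.

\subsection{Correctness}

The first lemma says that if a witness exists under some pattern, then one
exists under the pattern selected by the extended tuple itself.

\begin{lemma}\label{l:witness}
Let $\theta(x_1,\ldots,x_j)$ be the scope of an existential quantifier of $\phi$.
Let $h$ be a pattern and let $b_1,\ldots,b_{j-1}\in B$ be such that
$\fA\models\exists x_j\,\theta(h(b_1),\ldots,h(b_{j-1}),x_j)$. Then there is
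$b_j\in B$ such that $\fA\models\theta(h_{\bar b}(\bar b))$, where
$\bar b=(b_1,\ldots,b_j)$.
\end{lemma}

\begin{proof}
Let $a\in A$ be a witness for $x_j$, and let $c_i$ be the colour of $b_i$ for
$i<j$. As $j-1<K$, the type of $a$ has a colour $c_j$ different from
$c_1,\ldots,c_{j-1}$. Put $\bar c=(c_1,\ldots,c_j)$ and $D=\{c_1,\ldots,c_j\}$.
Changing the value of $h$ at $c_j$ to $a$ gives a pattern that grants
$(\theta,\bar c)$. Hence $p_{D,w}$ grants this request for some $w\in\Z_N$.

Let $s$ be the total weight of the set $\{b_1,\ldots,b_{j-1}\}$, and take
\[
b_j=(c_j,\;w-s).
\]
This element is not in that set, because its colour is new. So the set
$\{b_1,\ldots,b_j\}$ has total weight $w$, and its set of colours is $D$. Thus
$h_{\bar b}(\bar b)=p_{D,w}(\bar c)$, and this tuple satisfies $\theta$ in $\fA$.
\end{proof}

\begin{lemma}\label{l:transfer}
For every basic subformula $\chi(x)$ of $\phi$, every pattern $h$ and every
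$b\in B$, if $\fA\models\chi(h(b))$ then $\fB\models\chi(b)$.
\end{lemma}

\begin{proof}
We use induction on $\chi$. For literals the claim follows from (\ref{eq:type})
and (\ref{eq:def}). Let $\chi$ be of the form (\ref{eq:block}). For every
$\bar b\in B^k$ we have
\begin{equation}\label{eq:matrix}
\fA\models\psi(h_{\bar b}(\bar b))\quad\Longrightarrow\quad\fB\models\psi(\bar b).
\end{equation}
Since $\psi$ is a positive combination, it is enough to check this for its
constituents. For a basic formula it is the induction hypothesis, applied to the
pattern $h_{\bar b}$. For a full literal it follows from (\ref{eq:def}): the
tuple of arguments of the literal has the same set of entries as $\bar b$, and so
selects the same pattern.

\medskip\noindent\emph{Case 1: all the $\Q_i$ are universal.}
Assume $\fA\models\chi(h(b))$, and take any $\bar b\in B^k$, with $b_1=b$ if
$r=1$. By (\ref{eq:type}) we have $\fA\models\chi(h_{\bar b}(b))$. Instantiating
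the universal quantifiers gives $\fA\models\psi(h_{\bar b}(\bar b))$, so
$\fB\models\psi(\bar b)$ by (\ref{eq:matrix}). Hence $\fB\models\chi(b)$.

\medskip\noindent\emph{Case 2: $\Q_k$ is existential.}
We show for $j=k-1,k-2,\ldots,r$ in turn that, for every pattern $g$ and all
$b_1,\ldots,b_j\in B$,
\begin{equation}\label{eq:tail}
\fA\models\psi_j(g(b_1),\ldots,g(b_j))\quad\Longrightarrow\quad
\fB\models\psi_j(b_1,\ldots,b_j).
\end{equation}
For $j=r$ this is the claim of the lemma. Assume the left-hand side, and recall
that $\psi_j=\Q_{j+1}x_{j+1}\,\psi_{j+1}$.
\begin{itemize}
\item If $\Q_{j+1}=\exists$, then Lemma~\ref{l:witness} gives $b_{j+1}$ with
$\fA\models\psi_{j+1}(h_{\bar b}(\bar b))$, where $\bar b=(b_1,\ldots,b_{j+1})$.
We get $\fB\models\psi_{j+1}(\bar b)$ from (\ref{eq:matrix}) if $j+1=k$, and
otherwise from (\ref{eq:tail}) for $j+1$ and the pattern $h_{\bar b}$.
\item If $\Q_{j+1}=\forall$, then $j+1<k$. For every $b_{j+1}\in B$ we have
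$\fA\models\psi_{j+1}(g(b_1),\ldots,g(b_{j+1}))$. So (\ref{eq:tail}) for $j+1$
and the same pattern $g$ gives $\fB\models\psi_{j+1}(b_1,\ldots,b_{j+1})$.
\end{itemize}
In both cases $\fB\models\psi_j(b_1,\ldots,b_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The sentence $\phi$ is a positive combination of basic sentences. By
Lemma~\ref{l:transfer}, those of them that hold in $\fA$ also hold in $\fB$.
Hence $\fB\models\phi$, and $B$ has the required size.
\end{proof}

The complexity result of \cite{Kie23} follows in the usual way.

\begin{theorem}
Satisfiability of \AUFm{} sentences is \NExpTime-complete.
\end{theorem}

\begin{proof}
Given a sentence of length $n$, guess a structure of size $M\le 2^n n^{n+2}$ over
its signature and evaluate the sentence in it. The number of relation symbols,
their arities and the quantifier depth are at most $n$. So this takes time
polynomial in $nM^n$, which is $2^{O(n^2\log n)}$. The procedure is correct by
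Theorem~\ref{t:main}.

For the lower bound we use the known fact that satisfiability of \FOt{} without
equality is \NExpTime-hard \cite{Lew80,GKV97}. The negation normal form of such a
sentence belongs to \AUFm{}, with every quantifier forming a block of its own.
\end{proof}

\section{The role of equality and of the last quantifier}

The absence of equality is used in (\ref{eq:def}), where we are free to prescribe
the truth value of every atom. Some restriction of this kind is necessary, since
with free use of equality the logic contains satisfiable sentences that have no
finite model \cite[Section~4]{Kie23}.

The restriction on blocks is used because (\ref{eq:matrix}) is available only for
the pattern $h_{\bar b}$. For a purely universal block it does not matter which
pattern this is. For a block ending with $\exists$, the last witness chooses it.
In a block such as $\forall x\exists y\forall z$, the value of $z$ can change the
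checksum after the witness for $y$ has been fixed, and our argument does not
apply.

\section{Conclusions}

We have reproved the exponential model property of \AUFm{} by defining the small
model in one step and verifying it by induction on the original sentence. The
only combinatorial fact needed is that one summand controls a sum in $\Z_N$.

It would be interesting to know whether checksums can also shorten the proofs
for Maslov's class \bK{} \cite{FKM24,Fiu26b}. There the atoms under one
quantifier may have different sets of variables, so a single witness would have
to control the patterns of several sets at once.

\end{document}
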